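\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of the Feedback Formula for a Stochastic Linear-Quadratic Leader-Follower Game with Elephant Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We give a short proof of the feedback formula of Li and Shi for a stochastic linear-quadratic leader-follower game with elephant memory. We keep their assumptions on the coefficients and their hypothesis that a matrix-valued system is solvable. We also make explicit the conventions behind their calculations: memories are linear functionals of the past, the follower's memory processes are dense, and the matrix inverses that occur are bounded. The proof shows that the equilibrium is degenerate. The leader's memory term is zero, the follower cancels the memory of the state, and the feedback terms built from the matrix-valued system vanish along the optimal trajectory. No maximum principle or anticipated equation is used, and the weights may be indefinite. An example shows that the formula can fail if no condition is placed on the follower's memory.

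\vspace{2mm}
\noindent{\bf Keywords:}\quad Leader-follower game, elephant memory, linear-quadratic control, Riccati equation

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 49N10, 91A15, 91A65

\section{Introduction}

In a Stackelberg game \cite{St34}, a leader commits to a control and a follower replies optimally. Yong \cite{Y02} treated the stochastic linear-quadratic case with controls in the diffusion. The follower's reply is described by a Riccati equation and a backward stochastic differential equation (BSDE for short), so that the leader controls a forward-backward system.

Meng and Shi \cite{MS22} extended this scheme to a point delay, under algebraic conditions on the coefficients. Agram and \O ksendal \cite{AO19} studied control systems that depend on their whole history, a feature they called elephant memory. Li and Shi \cite{LS25} combined the two settings. Their main result, Theorem 4.3, represents the open-loop Stackelberg strategy as a feedback of a $2n$-dimensional process. Its proof uses dual memory operators, two maximum principles, four anticipated BSDEs and a decoupling lemma. We know of no other proof.

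Here we compute the equilibrium directly and then check that the feedback formula reproduces it. The contributions are as follows.

(1) Under the assumptions (A1)--(A3) of \cite{LS25}, both players see the memory of the state only through a single process $z$ (Lemma \ref{lem:cost}). Once the follower has replied, the leader's cost is a constant plus a \emph{homogeneous} quadratic form. This observation drives the proof.

(2) We prove \cite[Theorem 4.3]{LS25} as Theorem \ref{thm:main}, using no result of that paper. The notation of \cite{LS25} needs an interpretation, which we fix in Section 2; it includes a density condition (M) that is used there tacitly. We obtain in addition the equilibrium in closed form, and its existence whenever the follower's problem is always solvable.

(3) Suppose instead that the equilibrium is assumed to exist and be unique, and that the follower can realize one specific memory process. Then a reflection argument gives the formula without (M) (Theorem \ref{thm:reflect}).

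Two ingredients are known. The completion of squares for the follower is that of \cite{Y02,MS22,LS25}. The leader faces a backward linear-quadratic problem, as in the zero-sum games of Sun, Wang and Wen \cite{SWW21}, and Lemma \ref{lem:pos} handles it by inverting a perturbed Riccati solution. This device is due to Lim and Zhou \cite{LZ01} and was developed for indefinite weights by Sun, Wu and Xiong \cite{SWX23}. Related Riccati criteria for uniform convexity appear in Wang and Zhang \cite{WZ24}. We prove in full what we need.

Section 2 states the problem and reduces the costs. Sections 3 and 4 treat the follower and the leader. Section 5 gives examples, and Section 6 concludes.

\section{Problem statement and preliminaries}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with augmented filtration $\{\mathcal F_t\}$. We write $L^2_{\mathcal F}$ for the square-integrable progressively measurable processes of the appropriate dimension, and $\mathbb S^n$ for the symmetric $n\times n$ matrices. For symmetric $H$, definite or not, put $|v|^2_H:=\langle Hv,v\rangle$. The letter $\kappa$ denotes a finite constant that may change. Time arguments are mostly omitted, and identities hold a.e.\ and a.s.

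The follower chooses $u^1\in\mathcal U^1:=L^2_{\mathcal F}([0,T];\R^{k_1})$ and the leader chooses $u^2\in\mathcal U^2:=L^2_{\mathcal F}([0,T];\R^{k_2})$. The state starts from $x(0)=x_0\in\R^n$ and satisfies
\begin{equation}\label{state}
dx=\big(ax+a^2x_t+b^1u^1_t+b^2u^2_t\big)dt+\big(cx+c^2x_t+d^1u^1_t+d^2u^2_t\big)dW.
\end{equation}
The costs are
\begin{equation}\label{cost}
J^i(u^1,u^2)=\E\bigg[\int_0^T\big(|x|^2_{l^i}+|x_t|^2_{\bar l^i}+|u^i_t|^2_{r^i}\big)dt+|x(T)|^2_{g^i}\bigg],\qquad i=1,2.
\end{equation}
All coefficients are bounded deterministic matrix functions, and the weights are symmetric. Our $a,c$ are the $a^1,c^1$ of \cite{LS25}. An \emph{open-loop solution} consists of a map $\bar\alpha:\mathcal U^2\to\mathcal U^1$ and a control $\bar u^2$ such that $\bar\alpha(u^2)$ minimizes $J^1(\cdot,u^2)$ for every $u^2$, and $\bar u^2$ minimizes $J^2(\bar\alpha(u^2),u^2)$. We put $\bar u^1:=\bar\alpha(\bar u^2)$ and write $\bar x$ for the resulting state.

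\medskip\noindent{\bf The memories.}
In \cite{LS25}, $x_t$ and $u^i_t$ are introduced as paths on $[0,t]$, but are then multiplied by matrices and added to vectors. We therefore take them to be vectors that depend linearly on the past. Precisely, $x\mapsto x_\cdot$ and $u^i\mapsto u^i_\cdot$ are arbitrary fixed linear maps into $L^2_{\mathcal F}$, subject to $\E|x_t|^2\le\kappa\,\E\sup_{s\le t}|x(s)|^2$. By Picard iteration, \eqref{state} has a unique solution, which depends affinely and continuously on $(u^1_\cdot,u^2_\cdot)\in L^2_{\mathcal F}$.

The proof of \cite[Theorem 3.2]{LS25} prescribes the process $u^1_\cdot$ freely. We need only the following weaker property.
\begin{itemize}
\item[\bf(M)] The set $\{u^1_\cdot:u^1\in\mathcal U^1\}$ is dense in $L^2_{\mathcal F}([0,T];\R^{k_1})$.
\end{itemize}
It holds for $u^1_t=\int_0^tu^1(s)ds$. It also holds for $u^1_t=u^1(t)+\int_0^tk(t,s)u^1(s)ds$ with $k$ bounded, where the map is even onto.

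\medskip\noindent{\bf The assumptions.}
Let $\Pi^1,\Pi^2$ solve the linear equations
\begin{equation}\label{Pi}
\dot\Pi^i+\Pi^ia+a^\top\Pi^i+c^\top\Pi^ic+l^i=0,\qquad \Pi^i(T)=g^i,
\end{equation}
and put
\begin{gather*}
\Xi^1:=r^1+d^{1\top}\Pi^1d^1,\qquad R:=(\Xi^1)^{-1}d^{1\top}\Pi^1,\\
\bar c^2:=(I-d^1R)c^2,\qquad \bar d:=(I-d^1R)d^2,\qquad \Xi^2:=r^2+\bar d^\top\Pi^2\bar d.
\end{gather*}
The assumptions of \cite{LS25} are:
\begin{itemize}
\item[\bf(A1)] $\Xi^1>0$, \ $c^\top\Pi^1d^1+\Pi^1b^1=0$, \ $c^\top\Pi^1c^2+\Pi^1a^2=0$, \ $\bar l^1+c^{2\top}\Pi^1\bar c^2=0$.
\item[\bf(A2)] $\Xi^2>0$, \ $c^\top\Pi^2d^i+\Pi^2b^i=0$ for $i=1,2$, \ $c^\top\Pi^2c^2+\Pi^2a^2=0$, and\\
$\bar l^2+\bar c^{2\top}\big(\Pi^2-\Pi^2\bar d(\Xi^2)^{-1}\bar d^\top\Pi^2\big)\bar c^2=0$.
\item[\bf(A3)] $d^1R=I$, \ $a^2=b^1Rc^2$.
\end{itemize}
The inverses of $\Xi^1$ and $\Xi^2$ are understood to be bounded, as they are in \cite[Remarks 3.2 and 4.1]{LS25}. We do not need the extensions of the weights to $[T,2T]$ made there.

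By (A3), the bounded matrix $S:=d^1(\Xi^1)^{-1}d^{1\top}\ge0$ satisfies $S\Pi^1=I$. Hence $\Pi^1>0$ on $[0,T]$, and we may take $S=(\Pi^1)^{-1}$, which is continuous. Define
\[
K:=-b^1R,\qquad \bar b:=b^2+Kd^2,\qquad \beta:=\Pi^1\bar b,\qquad N:=S\Pi^2S.
\]

\begin{mylem}\label{lem:cost}
Let {\rm(A1)--(A3)} hold. Then $\bar c^2,\bar d,\bar l^1,\bar l^2$ vanish, $\Xi^2=r^2$, and
\begin{equation}\label{alg}
r^1R=0,\qquad c^\top\Pi^i=\Pi^iK,\qquad b^1=-Kd^1,\qquad a^2=-Kc^2,\qquad \Pi^2\bar b=0.
\end{equation}
For any controls, put $z:=c^2x_t+d^1u^1_t+d^2u^2_t$. Then
\begin{align}
dx&=(ax-Kz+\bar bu^2_t)dt+(cx+z)dW,\label{xz}\\
J^1&=|x_0|^2_{\Pi^1(0)}+\E\int_0^T\big(|z|^2_{\Pi^1}+|u^1_t|^2_{r^1}+2\langle x,\beta u^2_t\rangle\big)dt,\label{J1}\\
J^2&=|x_0|^2_{\Pi^2(0)}+\E\int_0^T\big(|z|^2_{\Pi^2}+|u^2_t|^2_{r^2}\big)dt.\label{J2}
\end{align}
\end{mylem}

\begin{proof}
Since $d^1R=I$, we have $\bar c^2=0$ and $\bar d=0$, hence $\bar l^i=0$ and $\Xi^2=r^2$. Also $r^1R=\Xi^1R-d^{1\top}\Pi^1d^1R=0$. Multiplying $c^\top\Pi^id^1+\Pi^ib^1=0$ on the right by $R$ gives $c^\top\Pi^i=\Pi^iK$. The rest of \eqref{alg} is then read off from (A1), (A3) and (A2), respectively, and \eqref{xz} follows. By \eqref{Pi} and \eqref{xz}, the drift of $|x|^2_{\Pi^i}$ is
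\[
-|x|^2_{l^i}+|z|^2_{\Pi^i}+2\langle x,(c^\top\Pi^i-\Pi^iK)z\rangle+2\langle x,\Pi^i\bar bu^2_t\rangle .
\]
Integrating and using \eqref{alg} gives \eqref{J1} and \eqref{J2}.
\end{proof}

The optimal trajectory will turn out to be the solution $x^\circ$ of
\[
dx^\circ=ax^\circ dt+cx^\circ dW,\qquad x^\circ(0)=x_0.
\]

\section{Optimization problem for the follower}

Fix $u^2\in\mathcal U^2$. A linear BSDE with bounded coefficients and square-integrable data has a unique square-integrable adapted solution \cite{PP90}. Let $(\eta,\bar\eta)$ solve
\begin{equation}\label{eta}
d\eta=-(a^\top\eta+c^\top\bar\eta+\beta u^2_t)dt+\bar\eta\,dW,\qquad \eta(T)=0,
\end{equation}
and put $\zeta:=\bar\eta-K^\top\eta$. Note that $\zeta$ is linear in $u^2_\cdot$ and does not depend on $x_0$.

\begin{mythm}\label{thm:follower}
Let {\rm(A1)--(A3)} and {\rm(M)} hold. A control $u^1$ minimizes $J^1(\cdot,u^2)$ if and only if
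\begin{equation}\label{reply}
u^1_t=-R\big(c^2x_t+d^2u^2_t+S\zeta\big).
\end{equation}
In that case $z=-S\zeta$. A minimizer exists if $u^1\mapsto u^1_\cdot$ is onto.
\end{mythm}

\begin{proof}
It\^o's formula for $\langle\eta,x\rangle$ gives
\[
\E\int_0^T\langle x,\beta u^2_t\rangle dt=\langle\eta(0),x_0\rangle+\E\int_0^T\big(\langle\zeta,z\rangle+\langle\eta,\bar bu^2_t\rangle\big)dt.
\]
So by \eqref{J1}, up to a term independent of $u^1$, the cost $J^1$ equals
\begin{equation}\label{square}
\E\int_0^T\big(|z+S\zeta|^2_{\Pi^1}+|u^1_t|^2_{r^1}\big)dt
=\E\int_0^T\big|u^1_t+R(c^2x_t+d^2u^2_t+S\zeta)\big|^2_{\Xi^1}dt.
\end{equation}
The equality uses $\Xi^1R=d^{1\top}\Pi^1$ and $R^\top\Xi^1R=\Pi^1$.

Let $x^*$ solve \eqref{xz} with $z=-S\zeta$ and $x^*(0)=x_0$, and put $v:=-R(c^2x^*_t+d^2u^2_t+S\zeta)$. Since $d^1R=I$, using $v$ in place of $u^1_\cdot$ produces the state $x^*$ and makes \eqref{square} zero. By (M) and continuity, the infimum of \eqref{square} over $\mathcal U^1$ is zero. All the claims follow.
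\end{proof}

\section{Optimization problem for the leader}

By \eqref{J2} and Theorem \ref{thm:follower}, after any optimal reply the leader's cost is
\begin{equation}\label{Q}
J^2=|x_0|^2_{\Pi^2(0)}+Q(u^2),\qquad Q(u^2):=\E\int_0^T\big(|\zeta|^2_N+|u^2_t|^2_{r^2}\big)dt.
\end{equation}
The form $Q$ is homogeneous. It remains to show that $Q$ is positive and to compare its minimizer with the feedback formula.

We first recall the objects in that formula. Next to each definition from \cite[Section 4]{LS25} we give its value, which follows from Lemma \ref{lem:cost}. In particular the terms containing $\bar c^2$, $\bar d$, $\bar l^2$ or $a^2-b^1Rc^2$ drop out, and the weight $\Xi^3$ of \cite{LS25} is $r^2$. We have
\begin{gather*}
\begin{bmatrix}\bar f&\bar h\\ \bar k&\bar p\end{bmatrix}
:=-\begin{bmatrix}b^1\\ d^1\end{bmatrix}(\Xi^1)^{-1}\begin{bmatrix}b^1\\ d^1\end{bmatrix}^\top
=\begin{bmatrix}-KSK^\top&KS\\ SK^\top&-S\end{bmatrix},\\
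A^1:=\begin{bmatrix}a&\bar f^\top\Pi^2+\bar k^\top\Pi^2c\\0&a\end{bmatrix}=\diag(a,a),\qquad
\bar A^1:=\begin{bmatrix}c&\bar h^\top\Pi^2+\bar p^\top\Pi^2c\\0&c\end{bmatrix}=\diag(c,c),\\
B:=\begin{bmatrix}\bar k^\top\Pi^2\bar k&\bar f^\top\\ \bar f&0\end{bmatrix}=\begin{bmatrix}KNK^\top&\bar f\\ \bar f&0\end{bmatrix},\qquad
C:=\begin{bmatrix}\bar k^\top\Pi^2\bar p&\bar k^\top\\ \bar h&0\end{bmatrix}=\begin{bmatrix}-KN&KS\\ KS&0\end{bmatrix},\\
\bar C:=\begin{bmatrix}\bar p^\top\Pi^2\bar p&\bar p^\top\\ \bar p&0\end{bmatrix}=\begin{bmatrix}N&-S\\-S&0\end{bmatrix},\quad
D:=\begin{bmatrix}0\\ \bar b\end{bmatrix},\quad
G^2:=\begin{bmatrix}-\Pi^1b^2-c^\top\Pi^1d^2\\0\end{bmatrix}=\begin{bmatrix}-\beta\\0\end{bmatrix}.
\end{gather*}
For a $2n\times2n$ matrix $\Gamma$, put
\begin{gather*}
V:=\bar A^1+C^\top\Gamma,\qquad Y:=G^{2\top}-D^\top\Gamma,\qquad Z:=(I-\Gamma\bar C)^{-1}\Gamma,\\
\Omega^1:=B\Gamma+CZV+D(r^2)^{-1}Y,\qquad \Omega^2:=-B-CZC^\top+D(r^2)^{-1}D^\top,\\
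\Omega^3:=(G^2-\Gamma D)(r^2)^{-1}Y-V^\top ZV-\Gamma B\Gamma .
\end{gather*}
With $M(t):=\int_t^{(t+\theta)\wedge T}\Lambda(t,s)ds$, the matrix-valued system \cite[(4.10)--(4.11)]{LS25} is
\begin{equation}\tag{$\mathrm R_\theta$}
\left\{\begin{aligned}
\dot\Gamma(t)&=-\Gamma A^1-A^{1\top}\Gamma+\Lambda(t,t+\theta)1_{\{t+\theta\le T\}},\qquad\Gamma(T)=0,\\
-\partial_t\Lambda(t,s)&=\Lambda(t,s)A^1+A^{1\top}\Lambda(t,s),\qquad s-\theta\le t\le s,\\
\Lambda(t,t)&=M\Omega^1+\Omega^{1\top}M+M\Omega^2M+\Omega^3.
\end{aligned}\right.
\end{equation}
A solution is a bounded pair $(\Gamma,\Lambda)$ for which $(I-\Gamma\bar C)^{-1}$ exists and is bounded. The hypothesis of \cite{LS25} is solvability for $0\le\theta\le t\le T$, which includes the solvability of $(\mathrm R_0)$ on $[0,T]$. We pose $(\mathrm R_\theta)$ on $[\theta,T]$ and allow the solution to depend on $\theta$. A single pair that serves for all $\theta$ is a special case.

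The feedback acts on $\phi:=(\xi^\top,\bar x^\top)^\top$, where $\xi$ is defined by \cite[(4.2)]{LS25}:
\begin{equation}\label{xi}
\left\{\begin{aligned}
dm&=-(a^\top m+c^\top\bar m+l^2\bar x)dt+\bar m\,dW,&& m(T)=g^2\bar x(T),\\
d\xi&=(a\xi+\bar f^\top m+\bar k^\top\bar m)dt+(c\xi+\bar h^\top m+\bar p^\top\bar m)dW,&&\xi(0)=0.
\end{aligned}\right.
\end{equation}
The formula to be proved is
\begin{equation}\label{feedback}
\bar u^1_t=L_1\phi_t+L_2\phi(t)+L_3\,\E[\phi(t)|\mathcal F_t],\qquad \bar u^2_t=L\,\E[\phi(t)|\mathcal F_t],
\end{equation}
where\footnote{In \cite{LS25}, one factor $d^2$ in $L_3$ is misprinted as $c^2$. It multiplies $M$, so by Lemma \ref{lem:gain} it has no effect.}
\begin{align*}
L&:=(r^2)^{-1}(Y+D^\top M),\qquad L_1:=-[0,Rc^2],\\
L_2&:=-(\Xi^1)^{-1}\big([b^{1\top},0]\Gamma+[d^{1\top},0]ZV\big),\\
L_3&:=-Rd^2L+(\Xi^1)^{-1}\big([b^{1\top},0]+[d^{1\top},0]ZC^\top\big)M.
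\end{align*}

The first lemma gives the positivity of $Q$. It is immediate when $\Pi^2\ge0$, so its proof is needed only for indefinite weights.

\begin{mylem}\label{lem:pos}
Let {\rm(A1)--(A3)} hold and let $(\mathrm R_0)$ have a solution. Then there is $\varepsilon>0$ such that $Q(u^2)\ge\varepsilon\,\E\int_0^T|u^2_t|^2_{r^2}dt$ for all $u^2$.
\end{mylem}

\begin{proof}
For $\theta=0$ we have $M=0$, so $\dot\Gamma=-\Gamma A^1-A^{1\top}\Gamma+\Omega^3$. At a matrix $\Gamma=\diag(-\Sigma,0)$ with $\Sigma\in\mathbb S^n$,
\[
\Gamma D=0,\qquad \det(I-\Gamma\bar C)=\det(I+\Sigma N),\qquad Z=\diag\big(-(I+\Sigma N)^{-1}\Sigma,\,0\big),
\]
and the first block row of $V$ is $[c+NK^\top\Sigma,\,0]$. Hence the right side of the equation has the same block form. It is locally Lipschitz and $\Gamma(T)=0$, so by uniqueness the solution is $\diag(-\Sigma,0)$. Here $I+\Sigma N$ is invertible on $[0,T]$, $\Sigma(T)=0$, and, with $r=r^2$,
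\begin{equation}\label{Sigma}
-\dot\Sigma=\Sigma a+a^\top\Sigma-\Sigma KNK^\top\Sigma+\beta r^{-1}\beta^\top
+(c+NK^\top\Sigma)^\top(I+\Sigma N)^{-1}\Sigma\,(c+NK^\top\Sigma).
\end{equation}
By continuous dependence, for small $\varepsilon>0$ equation \eqref{Sigma} still has such a solution when $r=(1-\varepsilon)r^2$ and $\Sigma(T)=\varepsilon I$. From now on $\Sigma$ is this solution, with $\varepsilon$ so small that $\varepsilon^{-1}I+N(T)>0$.

On any interval $(t_0,T]$ where $\Sigma>0$, put $P:=\Sigma^{-1}$. The symmetric matrix $P+N=P(I+\Sigma N)$ is continuous, invertible and positive at $T$, hence positive. Since $(I+\Sigma N)^{-1}\Sigma=(P+N)^{-1}$, the last two terms of \eqref{Sigma} are nonnegative. Therefore
\[
\tfrac{d}{dt}\log\det\Sigma=\tr(P\dot\Sigma)\le-2\tr a+\tr(KNK^\top\Sigma)\le\kappa,
\]
so $\det\Sigma(t_0)\ge\varepsilon^ne^{-\kappa T}>0$. Consequently $P>0$ and $P+N>0$ on all of $[0,T]$.

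With $H:=cP+NK^\top$, equation \eqref{Sigma} becomes
\[
\dot P=aP+Pa^\top-KNK^\top+P\beta r^{-1}\beta^\top P+H^\top(P+N)^{-1}H.
\]
Apply It\^o's formula to $|\eta|^2_P$, using \eqref{eta} and $\zeta=\bar\eta-K^\top\eta$. This gives
\begin{multline*}
\E\int_0^T\big(|\zeta|^2_N+|u^2_t|^2_r\big)dt\\
=|\eta(0)|^2_{P(0)}+\E\int_0^T\Big(\big|u^2_t-r^{-1}\beta^\top P\eta\big|^2_r+\big|\bar\eta-(P+N)^{-1}H\eta\big|^2_{P+N}\Big)dt\ge0.
\end{multline*}
Since $r=(1-\varepsilon)r^2$, this is the claim.
\end{proof}

The second lemma shows that the feedback formula holds for the candidate
\begin{equation}\label{explicit}
\bar x=x^\circ,\qquad \bar u^1_t=-Rc^2x^\circ_t,\qquad \bar u^2_t=0.
\end{equation}

\begin{mylem}\label{lem:gain}
Let {\rm(A1)--(A3)} and \eqref{explicit} hold. Then $\xi=0$. For every $\theta$ and every solution of $(\mathrm R_\theta)$, we have $\Gamma\phi=M\phi=0$, and \eqref{feedback} holds on $[\theta,T]$.
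\end{mylem}

\begin{proof}
By \eqref{Pi}, the BSDE in \eqref{xi} is solved by $m=\Pi^2x^\circ$ and $\bar m=\Pi^2cx^\circ$. The forcing terms for $\xi$ are $KS(\bar m-K^\top m)$ and $-S(\bar m-K^\top m)$, and they vanish by \eqref{alg}. So $\xi=0$, that is, $\phi=\e x^\circ$ with $\e:=[0,I]^\top\in\R^{2n\times n}$.

We have $A^1\e=\e a$, $\bar A^1\e=\e c$ and $G^{2\top}\e=0$. Hence
\begin{equation}\label{YZ}
Y\e=-D^\top\Gamma\e,\qquad ZV\e=(I-\Gamma\bar C)^{-1}\big(\Gamma\e c+\Gamma C^\top\Gamma\e\big),
\end{equation}
and so $|\Omega^1\e|+|\Omega^3\e|\le\kappa|\Gamma\e|$. Put $\lambda(t):=|\Lambda(t,t)\e|$ and multiply $(\mathrm R_\theta)$ on the right by $\e$. The second line becomes a linear equation for $\Lambda(\cdot,s)\e$, which gives $|\Lambda(t,s)\e|\le\kappa\lambda(s)$. The first line and the definition of $M$ then give
\[
|\Gamma(t)\e|+|M(t)\e|\le\kappa\int_t^T\lambda(s)ds .
\]
The third line gives $\lambda\le\kappa(|\Gamma\e|+|M\e|)$. By Gronwall's inequality $\lambda=0$, and so $\Gamma\e=M\e=0$. Now \eqref{YZ} shows that $L\e$, $L_2\e$ and $L_3\e$ vanish. Since $\E[\phi(t)|\mathcal F_t]=\e x^\circ(t)$ and $L_1\phi_t=-Rc^2x^\circ_t$, formula \eqref{feedback} reduces to \eqref{explicit}.
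\end{proof}

We can now state the main theorem. Part (ii) is \cite[Theorem 4.3]{LS25}.

\begin{mythm}\label{thm:main}
Let {\rm(A1)--(A3)} and {\rm(M)} hold, and let $(\mathrm R_0)$ have a solution.
\begin{itemize}
\item[\rm(i)] Every open-loop solution satisfies \eqref{explicit}, and its costs are $J^i=\langle\Pi^i(0)x_0,x_0\rangle$ for $i=1,2$.
\item[\rm(ii)] For every $\theta$ and every solution of $(\mathrm R_\theta)$, every open-loop solution satisfies \eqref{feedback} for a.e.\ $t\in[\theta,T]$, a.s.
\item[\rm(iii)] An open-loop solution exists if and only if the follower has an optimal reply to every $u^2$. This is the case when $u^1\mapsto u^1_\cdot$ is onto.
\end{itemize}
\end{mythm}

\begin{proof}
Let $\bar\alpha$ be any map of optimal replies. By \eqref{Q} and Lemma \ref{lem:pos}, $\bar u^2$ minimizes $J^2(\bar\alpha(u^2),u^2)$ if and only if $\bar u^2_\cdot=0$. With Theorem \ref{thm:follower}, this proves (iii). For such a control $\zeta=0$, so $z=0$. Then \eqref{xz} and \eqref{reply} give \eqref{explicit}, and the costs follow from \eqref{J1}, \eqref{J2} and $r^1R=0$. Part (ii) is Lemma \ref{lem:gain}.
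\end{proof}

If the words ``the optimal strategy'' in \cite{LS25} are read as assuming existence and uniqueness, one can bypass Section 3 and Lemma \ref{lem:pos}. Neither (M) nor $(\mathrm R_0)$ is then needed.

\begin{mythm}\label{thm:reflect}
Let {\rm(A1)--(A3)} hold, and let some $u^\circ\in\mathcal U^1$ have memory $u^\circ_t=-Rc^2x^\circ_t$. Suppose that an open-loop solution exists, and that all solutions have the same memories $(\bar u^1_\cdot,\bar u^2_\cdot)$. Then {\rm(i)} and {\rm(ii)} of Theorem \ref{thm:main} hold.
\end{mythm}

\begin{proof}
The pair $(u^\circ,0)$ has state $x^\circ$ and $z=0$. Hence the reflection $(u^1,u^2)\mapsto(2u^\circ-u^1,-u^2)$ turns $(x,z)$ into $(2x^\circ-x,-z)$. By \eqref{J2} it preserves $J^2$. By \eqref{J1} and $r^1u^\circ_t=0$, it changes $J^1$ by $-4\E\int_0^T\langle x^\circ,\beta u^2_t\rangle dt$, which does not depend on $u^1$. So it maps open-loop solutions to open-loop solutions. Uniqueness forces $\bar u^1_\cdot=u^\circ_\cdot$ and $\bar u^2_\cdot=0$, which gives \eqref{explicit} and the costs. Lemma \ref{lem:gain} gives (ii).
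\end{proof}

\begin{Remark}
The proof of Theorem \ref{thm:reflect} does not use that the memories are finite-dimensional. It applies unchanged if $x_t$ and $u^i_t$ are the paths themselves, viewed in $L^2(0,t)$, and the coefficients acting on them are bounded operators.
\end{Remark}

\begin{Remark}
The proof of the decoupling lemma \cite[Lemma 4.1]{LS25} treats $M(t)\E[\phi(t)|\mathcal F_t]=M(t)\phi(t)$ as a process with no martingale part. This is not automatic. It is true along the optimal trajectory, because the process is zero there by Lemma \ref{lem:gain}.
\end{Remark}

\section{Examples}

In the first two examples, coefficients that are not mentioned are zero.

\begin{Example}[Some condition on the memory is necessary]
Take $n=k_1=k_2=1$, $T=2$, $x_0=1$, $c^2(t)=t$ and $d^1=g^1=r^2=1$. Let every memory be $y_t=1_{\{t>1\}}\int_0^1y(s)ds$. Then $\Pi^1=1$, $\Pi^2=0$, (A1)--(A3) hold, and $\Gamma=\Lambda=0$ solves every $(\mathrm R_\theta)$. This solution is unique: since $G^2=0$, the Gronwall argument of Lemma \ref{lem:gain} applies with $\e$ replaced by the identity. We have $x=1$ on $[0,1]$ and
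\[
J^1=1+\E\int_1^2(t+u^1_t)^2dt,\qquad J^2=\E\int_1^2(u^2_t)^2dt .
\]
Since $u^1_t$ is constant in $t\in(1,2]$, the game is solved by $\bar u^1_t=-3/2$ on that interval and $\bar u^2_t=0$. Formula \eqref{feedback} would give $\bar u^1_t=-t$, so it fails.
\end{Example}

\begin{Example}[An indefinite weight]
Take $n=k_1=2$ and $k_2=1$, with both control memory maps onto. Let $e_1,e_2$ be the standard basis, and set $a=e_1e_2^\top$, $b^2=e_1$, $d^1=I$ and $r^2=1$. Choose $l^i,g^i$ so that $\Pi^1=I$ and $\Pi^2=-\mu e_2e_2^\top$, where $\mu>0$. Then (A1)--(A3) hold and $K=0$. Equation \eqref{Sigma} is linear, and $\det(I+\Sigma N)=1-\mu(T-t)^3/3$. So Theorem \ref{thm:main} applies exactly when $\mu T^3<3$.

If $\mu T^3>3$, choose $\tau\in(0,T)$ with $k:=(T-\tau)^3/3>1/\mu$, and take $u^2_t=(t-\tau)^+W(\tau)/\sqrt\tau$. The second component of $\eta(t)$ is $\E\big[\int_t^T(s-t)u^2_s\,ds\,\big|\,\mathcal F_t\big]$. Hence that of $\bar\eta$ is at least $k/\sqrt\tau$ on $(0,\tau)$, and $Q(u^2)\le k-\mu k^2<0$. By homogeneity the game has no solution. Thus the positivity of $Q$ does not follow from (A1)--(A3) alone.
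\end{Example}

\begin{Example}[Cooperative advertising]
When $n=k_1=1$, the identities $d^1R=1$ and $r^1R=0$ force $r^1=0$. The advertising model of \cite[Section 5]{LS25} has $r^1>0$. It therefore violates (A3), and the feedback theorem does not apply to it.
\end{Example}

\section{Concluding remarks}

Under (A1)--(A3), the leader's reduced cost has no linear term. With (M) and the solvability of $(\mathrm R_0)$, the only possible equilibrium is therefore \eqref{explicit}, whose feedback gain is computed from the linear equation for $\Pi^1$. The matrix-valued system serves only to guarantee that the leader's cost is convex. A model of this type in which the leader acts nontrivially has to relax these assumptions, for instance the condition $c^\top\Pi^2d^2+\Pi^2b^2=0$, which removes from $J^2$ the term coupling the leader's control to the state.

\end{document}
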